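# A Short Proof of the Unsplittable Stable Marriage Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that jobs of different sizes are assigned to capacitated machines, with strict preferences on both sides and no bounds on individual job–machine pairs. Dean, Goemans and Immorlica showed that a job-proposing Gale-Shapley algorithm finds a stable assignment that splits no job and overloads each machine by at most one job. Every job does at least as well as in any other minimally congested unsplit stable assignment, and at least as well as in any feasible fractional stable assignment. We derive all of these statements from one short lemma: deleting a pair that the algorithm rejects does not change the set of minimally congested stable assignments, split or unsplit. The proof uses no fractional algorithm and no earlier theorem, and it allows real sizes and capacities.

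## 1 Introduction

A clearinghouse that places doctors in hospitals, or tasks on servers, often has to handle participants of different sizes. A couple needs two positions, and a large task needs more time than a small one. If participants may be divided, this is the *stable allocation* problem of Baïou and Balinski [2], which generalizes the stable marriage problem of Gale and Shapley [7] and always has a solution. If they may not be divided, stability can be incompatible with the capacities.

Dean, Goemans and Immorlica [5] resolved the conflict by letting each machine exceed its capacity by one job, in the spirit of the rounding theorem of Shmoys and Tardos [12]. They showed that an integral version of the Gale-Shapley (GS) algorithm finds the job-optimal stable assignment of this kind (their Theorem 2). They also showed that it places each job on a machine at least as good as every machine the job uses in a feasible fractional stable assignment (their Theorem 3).

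Their proof consists of four arguments. One establishes stability. A second examines the first rejection of a stable partner and gives optimality among unsplit assignments. A third shows that a fractional GS algorithm is job-optimal for every order of proposals, by cutting jobs and machines into unit pieces and invoking the classical theory. The fourth is an inductive coupling of the fractional and integral algorithms. Cseh and Dean [4] later gave a procedure that rounds a fractional stable assignment along rotations without making any job worse off. This offers another route to the fractional comparison, but it needs its own proofs of termination, congestion and stability. Kawase and Iwasaki [11] obtain near-feasible stable matchings in a related model through substitutable choice functions.

We replace the four arguments by one. The feasible fractional stable assignments and the minimally congested unsplit ones belong to a single family, described by two conditions on each job–machine pair. A rejection deletes a pair and leaves this family unchanged. When the algorithm stops, every job has its first choice among the surviving pairs, and such an assignment is plainly stable and best for the jobs.

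Deleting pairs while preserving the stable matchings is a known technique. In the one-to-one case it goes back to Irving and Leather [9] and Balinski and Ratier [3] (see Gutin, Neary and Yeo [8] for an account), and Baïou and Balinski [1] use similar reductions for many-to-many matchings. What we add is the common family of split and unsplit assignments, together with the observation that the technique applies to it. Our Corollary 1 extends the comparison to envy-free assignments. It has close relatives for unsplit assignments in the work of Wu and Roth [13], Kamada and Kojima [10], and Ehlers and Yenmez [6]. None of these results is used below.

## 2 The Model

There are $n$ jobs and $m$ machines. Job $i$ has a real size $p_i>0$, machine $j$ has a real capacity $c_j\ge 0$, and $p_{\max}=\max_i p_i$. Job $i$ ranks the machines by a strict order $>_i$, and machine $j$ ranks the jobs by a strict order $>_j$. Each agent finds some initial segment of its order acceptable, and $E_0$ is the set of mutually acceptable pairs $(i,j)$. As in Theorems 2 and 3 of [5], there are no further bounds on individual pairs.

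### 2.1 Fractional Assignment

An *assignment* is a nonnegative matrix $y$ that vanishes outside $E_0$ and satisfies $\sum_j y_{ij}\le p_i$ for each job $i$. The *load* of machine $j$ is $\sum_i y_{ij}$. A machine is *saturated* if its load is at least its capacity, and $y$ is *feasible* if no load exceeds the corresponding capacity. We say that $j$ *carries* $i$ if $y_{ij}>0$, and that $i$ *wants* $j$ if

$$\sum_{h\,\ge_i\, j} y_{ih}<p_i .$$

**Definition 1.** *An assignment is* stable *if, whenever $(i,j)\in E_0$ and $i$ wants $j$, machine $j$ is saturated and carries no job that it ranks below $i$.*

This is the usual notion, as in [4]. The wording in [5] differs slightly, and Section 4.2 shows that our results cover that wording too.

### 2.2 Unsplit Assignment

An assignment is *unsplit* if $y_{ij}\in\{0,p_i\}$ for all $i$ and $j$. Feasibility and stability may then conflict.

*Example 1.* Take one job of size 2 and two machines of capacity 1, with both pairs acceptable. Putting one unit on each machine is feasible and stable. The only feasible unsplit assignment is the empty one, which is not stable.

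To relax feasibility, write

$$a_{ij}(y)=\sum_{k\,>_j\, i} y_{kj}$$

for the load *ahead of* job $i$ on machine $j$.

**Definition 2.** *An assignment $y$, split or unsplit, is* minimally congested *if $a_{ij}(y)<c_j$ whenever $y_{ij}>0$.*

In other words, a nonempty machine would fall strictly below its capacity if it lost its least preferred job. Its load is therefore less than $c_j+p_{\max}$. Notice that **every feasible assignment is minimally congested**, because feasibility gives $a_{ij}(y)\le c_j-y_{ij}$.

An assignment $y$ is minimally congested and stable exactly when every pair $(i,j)\in E_0$ satisfies

$$y_{ij}>0\ \Longrightarrow\ a_{ij}(y)<c_j, \tag{A}$$

$$i \text{ wants } j\ \Longrightarrow\ a_{ij}(y)+y_{ij}\ge c_j. \tag{B}$$

Indeed, (A) is Definition 2. If $j$ is saturated and carries no job below $i$, the inequality in (B) holds. Conversely, that inequality makes $j$ saturated, and any job below $i$ carried by $j$ would violate (A).

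For $E\subseteq E_0$, let $\mathcal S(E)$ be the set of assignments that vanish outside $E$ and satisfy (A) and (B) at every pair of $E$. Thus $\mathcal S(E_0)$ is the set of all minimally congested stable assignments.

## 3 The Gale-Shapley Algorithm

We describe the integral algorithm of [5] in terms of the set $E$ of pairs that have not been rejected. The *first choice of $i$ in $E$* is the machine that $i$ ranks highest among those $j$ with $(i,j)\in E$.

Initially $E=E_0$ and all jobs are unassigned. While some unassigned job has a pair in $E$, choose any such job and perform two steps.

1. The job proposes to its first choice $j$ in $E$ and is placed there in full.
2. As long as $j$ is nonempty and the load ahead of its least preferred job $i$ is at least $c_j$, machine $j$ rejects $i$. Job $i$ becomes unassigned, and $(i,j)$ is deleted from $E$.

Every assigned job sits on its first choice in $E$, since $E$ only shrinks. The assignment is minimally congested after every round, by the stopping rule in step 2. Each pair sees at most one proposal and one rejection, so with a heap at each machine the algorithm stops after $O(mn\log n)$ operations.

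## 4 Analysis by Deletion

### 4.1 The Main Theorem

**Definition 3.** *A pair $(i,j)\in E$ is* dominated *in $E$ if the jobs $k>_j i$ whose first choice in $E$ is $j$ have total size at least $c_j$.*

**Lemma 1.** *If $(i,j)$ is dominated in $E$, then $\mathcal S(E)=\mathcal S(E\setminus\{(i,j)\})$.*

*Proof.* Let $K$ be the set of jobs $k>_j i$ whose first choice in $E$ is $j$. Take $y$ in either of the two sets. Then $y$ vanishes outside $E$ and satisfies (B) at $(k,j)$ for every $k\in K$.

If some $k\in K$ wants $j$, then (B) gives $a_{ij}(y)\ge a_{kj}(y)+y_{kj}\ge c_j$. Otherwise every $k\in K$ lies entirely on $j$, since it has no better machine in $E$, and so $a_{ij}(y)\ge\sum_{k\in K}p_k\ge c_j$.

In both cases $a_{ij}(y)\ge c_j$. Hence, at the pair $(i,j)$, condition (B) holds automatically and condition (A) says exactly that $y_{ij}=0$. So $y$ belongs to both sets. ∎

**Theorem 1.** *For every order of proposals, the integral job-proposing GS algorithm returns an unsplit, minimally congested, stable assignment $x$. If $y$ is any minimally congested stable assignment, split or unsplit, and $y_{ij}>0$, then $x$ places job $i$ on $j$ or on a machine that $i$ prefers to $j$.*

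*Proof.* When a machine rejects a job, the jobs ahead of it have total size at least the capacity, and they sit on their first choice. So every deleted pair is dominated when it is deleted. By Lemma 1, the final set $E^*$ satisfies $\mathcal S(E^*)=\mathcal S(E_0)$.

The output $x$ is unsplit, satisfies (A), and gives each job its first choice in $E^*$ if it has one. It therefore satisfies (B) on $E^*$ vacuously, so $x\in\mathcal S(E^*)=\mathcal S(E_0)$. Finally, every $y\in\mathcal S(E_0)=\mathcal S(E^*)$ vanishes outside $E^*$. Thus $y_{ij}>0$ implies $(i,j)\in E^*$, and $x$ gives $i$ a machine at least as good as $j$. ∎

Taking $y$ unsplit shows that $x$ is job-optimal, and hence independent of the order of proposals. Taking $y$ feasible gives the comparison with fractional assignments. These are Theorems 2 and 3 of [5], and the proof is complete.

### 4.2 Variants of the Definitions

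Two definitions in [5], read literally, admit more assignments than ours. We check that nothing is lost by our choice.

Call an assignment *envy-free* if, whenever $(i,j)\in E_0$ and $i$ wants $j$, machine $j$ carries no job that it ranks below $i$. This is stability without the saturation requirement, and it does not depend on the capacities.

**Corollary 1.** *The comparison in Theorem 1 holds for every minimally congested envy-free assignment $y$.*

*Proof.* Let $d_j$ be the smaller of $c_j$ and the load of $j$ in $y$. For the capacities $d$, the assignment $y$ is still minimally congested, and it is stable because every machine is saturated. A pair that is dominated for $c$ is also dominated for $d\le c$. Applying Lemma 1 with capacities $d$ to the same sequence of deletions shows that $y$ vanishes outside $E^*$. ∎

**Stability.** Job $i$ wants $j$ exactly when it has load on a machine below $j$ or is not fully assigned. So an acceptable pair can violate Definition 1 in four ways, which we list in the terminology of [5].

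| | $j$ carries a job below $i$ | $j$ is unsaturated |
|---|---|---|
| $i$ has load below $j$ | blocking pair | unsaturated popular machine |
| $i$ is not fully assigned | unsaturated popular job | (not named) |

Definition 4 of [5] forbids the three named cases, while envy-freeness forbids the first column. Hence $x$ is stable in the sense of that definition, and every assignment that is stable in that sense is envy-free. Corollary 1 now gives both theorems of [5] under their own definition of stability.

**Congestion.** Definition 5 of [5] is printed with $a_{ij}(y)\le c_j$, whereas the rejection rule of [5] corresponds to the strict inequality used here and in [4]. The rule must match the definition. For instance, two unit jobs together on a single machine of capacity 1 form a stable assignment that passes the non-strict test, yet the algorithm rejects one of them.

For integral data, as assumed in [5], the non-strict version of both theorems follows by running the algorithm with capacities $c_j+1$. The output satisfies $a_{ij}\le c_j$ on the pairs it uses. It is stable for the capacities $c_j+1$, and hence for the capacities $c_j$. Every assignment that passes the non-strict test, and in particular every feasible one, is minimally congested for $c_j+1$. If it is also stable in the sense of [5], then it is envy-free, and Corollary 1 gives the comparison.

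## 5 Conclusion

Stability, job-optimality and the comparison with fractional assignments all follow from the fact that a rejection preserves the set of minimally congested stable assignments. Two related matters lie outside this argument.

**Machine proposals:** We have treated only the job-proposing algorithm. Cseh and Dean [4] analyze the machine-optimal unsplit assignment. The comparison with fractional assignments has no exact counterpart for machines: in Example 1, every unsplit assignment leaves some machine empty, although the fractional stable assignment fills both. It would be interesting to know what weaker comparison holds.

**Ties:** Our proof assumes strict preferences. If a machine may be indifferent between jobs, one can ask which notions of stability and congestion still admit a deletion rule like Lemma 1.
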